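# The paramagnetic boundary of replica symmetric attractor networks from one contraction inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez Castillo *et al* derived replica symmetric (RS) equations for attractor neural networks on random graphs with prescribed degrees. They located the transitions out of the paramagnetic phase by a small-field expansion, assuming these transitions to be continuous. We give a short proof of this result. The RS ansatz remains a hypothesis, and the equations and free energy follow from it by adding one neuron. For degrees with a finite second moment, the equations obey a global contraction inequality in a norm built from $\log\cosh$. For random patterns and odd non-decreasing synaptic kernels, such as Hebbian and clipped Hebbian ones, we show that the paramagnetic solution is the only solution exactly up to the predicted lines, and that the transition is continuous. For arbitrary kernels and pattern statistics, the predicted eigenvalue conditions are shown to be necessary for a bifurcation.

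## 1. Introduction

Recurrent networks of binary neurons can store patterns as attractors [1], and spin glass theory explains when the patterns can be recalled [2]. In the first solvable models every neuron interacted with every other. Networks with finitely many connections per neuron are harder, because their order parameters are whole distributions of fields. On Poissonian graphs they were analysed by Wemmenhove and Coolen [3]. Pérez Castillo, Wemmenhove, Hatchett, Coolen, Skantzos and Nikoletopoulos [4] extended the analysis to arbitrary degree distributions, following work on ferromagnets [5].

The main result of [4] is the RS solution together with the two lines that bound its paramagnetic phase. The lines are found by linearization, with an assumed scaling of the field moments. This leaves open whether ordered solutions appear discontinuously before a line is reached, and whether any appear after it is crossed. For the related $\pm J$ spin glass on the Bethe lattice, the rigorous analysis is a long application of bifurcation theory [6, 7].

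Our aim is a short and complete proof. The RS equations alternate two operations: transmission through a bond, and addition of independent fields. We use a Hilbert norm in which the first acts on each moment separately and the second is controlled by the triangle inequality. For degrees with a finite second moment this gives the general bifurcation conditions of [4] a global counterpart (Theorem 1). For random patterns and odd non-decreasing kernels it gives the exact paramagnetic boundary (Theorem 2).

As in [4], replica symmetry is assumed in passing from the network to the equations. Our statements about the equations need no such assumption.

## 2. Model definitions

There are $N$ neurons $\sigma_i=\pm1$. Neuron $i$ carries a vector $\xi_i\in\{-1,1\}^p$ of pattern bits, with $p$ fixed. These vectors are independent with law $\rho$, and we discard values $\xi$ with $\rho_\xi=0$. *Random patterns* means $\rho_\xi=2^{-p}$. The Hamiltonian is
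$$
\mathcal H=-\sum_{\text{edges }ij}J(\xi_i\cdot\xi_j)\,\sigma_i\sigma_j-\sum_{i,\mu}h^\mu\xi_i^\mu\sigma_i,\qquad J(x)=\frac{\phi(x)}{\langle k\rangle}. \tag{1}
$$
At inverse temperature $\beta$ we write
$$
\theta(x)=\tanh\beta J(x),\qquad \tau=\max_{\xi,\xi'}|\theta(\xi\cdot\xi')|<1,\qquad b_\xi=\beta\sum_\mu h^\mu\xi^\mu. \tag{2}
$$
All cavity fields below include the factor $\beta$.

A sequence of degree lists $(k_1,\dots,k_N)$ with $N\to\infty$ is *admissible* if its empirical law tends to $p(k)$ and its mean tends to $\langle k\rangle=\sum_k kp(k)\in(0,\infty)$. The degrees are then uniformly integrable. The excess degree $K$ is defined by
$$
\mathbb P(K=k-1)=\frac{k\,p(k)}{\langle k\rangle},\qquad \kappa=\mathbb EK=\frac{\langle k^2\rangle-\langle k\rangle}{\langle k\rangle}. \tag{3}
$$

Give neuron $i$ a set of $k_i$ half-edges. In a *network with $j$ open ends*, $j$ uniformly chosen half-edges are left unpaired and the others are paired uniformly, parity permitting. The case $j=0$ is the configuration model. Conditioned on being simple, it is the graph ensemble of [4].

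The RS ansatz says that cavity spins are independent and feel independent fields. We use it in the following form, at given $\beta$ and $h^\mu$.

**(RS)** There are laws $W_\xi$ on $\mathbb R$ with this property. For every admissible sequence and every fixed $j$, the patterns at the open ends and the Gibbs marginal of the spins there converge jointly in law to $(\xi_a)_{a\le j}$ and $\prod_{a\le j}\frac12(1+\sigma_a\tanh h_a)$. Here the pairs $(\xi_a,h_a)$ are independent with law $\rho_\xi W_\xi(dh)$.

## 3. Cavity calculation of the free energy and order parameters

In this section we assume (RS) and apply the cavity method [8, 9] in place of replicas.

Attach a new neuron $(\sigma,\xi)$ to some of the open ends, and define $u_a$ by $\tanh u_a=\theta(\xi\cdot\xi_a)\tanh h_a$. Relative to the old partition function, the limiting weight of $\sigma$ is
$$
e^{b_\xi\sigma}\prod_a\cosh\beta J(\xi\cdot\xi_a)\,(1+\sigma\tanh u_a)
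=e^{\sigma(b_\xi+\sum_au_a)}\prod_a\frac{\cosh\beta J(\xi\cdot\xi_a)}{\cosh u_a}. \tag{4}
$$

Conversely, delete a neuron of degree $k$ from a network with $j$ open ends. At most $j+k$ ends are then open. Given their number, what remains is again a network of the same kind. For fixed $k$, the deleted neuron has a loop with probability $o(1)$.

Take $j=1$ and delete the neuron that carries the open end. The number of its other half-edges converges in law to $K$. So (4) gives
$$
Q_\xi=\text{law of }\ \operatorname{artanh}\big[\theta(\xi\cdot\xi')\tanh h'\big],\qquad \xi'\sim\rho,\ \ h'\sim W_{\xi'}, \tag{5}
$$
$$
W_\xi=\text{law of }\ b_\xi+u_1+\dots+u_K,\qquad u_a\sim Q_\xi, \tag{6}
$$
where $K$ and the $u_a$ are independent.

Next take $j=0$ and delete a uniformly chosen neuron. The means of the overlaps $N^{-1}\sum_i\xi_i^\mu\langle\sigma_i\rangle$ and of $N^{-1}\sum_i\langle\sigma_i\rangle^2$ then converge to
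$$
m^\mu=\mathbb E\,\xi^\mu\tanh H,\qquad q=\mathbb E\tanh^2H,\qquad H=b_\xi+u_1+\dots+u_k, \tag{7}
$$
with $k\sim p(k)$ and $\xi\sim\rho$. Deleting two neurons shows that their variances tend to zero.

We turn to the free energy. Let $s_k$ be the mean logarithm of the sum of (4) over $\sigma$, with $k$ factors. By (RS), joining two open ends changes $\mathbb E\log Z$ by $e+o(1)$, where
$$
e=\mathbb E\log\big[\cosh\beta J(\xi\cdot\xi')\,\big(1+\theta(\xi\cdot\xi')\tanh h\tanh h'\big)\big]
$$
and $(\xi,h)$, $(\xi',h')$ are independent pairs as in (RS).

Order the neurons so that, for each $\varepsilon>0$, the initial segments of length $n\ge\varepsilon N$ are admissible. A random order achieves this, by the law of large numbers. Form the network on the first $n$ neurons with $j\in\{0,1\}$ open ends, as parity requires, and put $\Psi_n=\mathbb E\log Z+je/2$. Delete neuron $n+1$, of degree $k$, and join open ends in pairs. For fixed $k$ this gives
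$$
\Psi_{n+1}-\Psi_n=s_k-\tfrac12ke+o(1).
$$
The error is uniform for $n\ge\varepsilon N$, since otherwise some admissible sequence would violate (RS).

The increment is always $O(1+k)$, because one edge changes $\log Z$ by $O(1)$. Hence the first $\varepsilon N$ neurons contribute $O(\varepsilon N)$, and large degrees are negligible by uniform integrability. Summing over $n$, we find that $N^{-1}\mathbb E\log Z$ tends to
$$
-\beta f=\mathbb E\log\frac{2\cosh H}{\prod_{a\le k}\cosh u_a}
+\frac{\langle k\rangle}2\,\mathbb E\log\frac{\cosh\beta J(\xi\cdot\xi')}{1+\theta(\xi\cdot\xi')\tanh h\tanh h'}. \tag{8}
$$
This is the free energy of [4], whose first two terms combine by (5).

Changing $\xi_i$ alters $\log Z$ by $O(1+k_i)$, and switching two edges alters it by $O(1)$. Revealing the patterns and pairs one at a time therefore bounds its variance by $O(\sum_i(1+k_i)^2)=o(N^2)$. So the limits (7) and (8) hold in probability. When $\sum_ik_i^2=O(N)$, the configuration model is simple with probability bounded away from zero [10], and the limits survive conditioning. We have proved:

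**Proposition.** *Under (RS), the laws $W_\xi$ solve (5, 6), and the order parameters and free energy of the configuration model converge to (7, 8). The same limits hold for simple graphs if $\sum_ik_i^2=O(N)$.*

## 4. Phase diagram and order parameters

We now set $h^\mu=0$ and write (5, 6) as $W=F(W)$. Until section 4.5 we assume $\kappa<\infty$. The paramagnetic solution P has $W_\xi=\delta_0$ for all $\xi$. A solution is of retrieval type (R) if some $m^\mu\neq0$. It is of spin glass type (SG) if $q>0$ and all $m^\mu=0$. Every solution other than P has some $Q_\xi\ne\delta_0$, and hence $q>0$.

We regard the $W_\xi$ as laws on $[-\infty,\infty]$, so that they range over a weakly compact convex set. Since $|\tanh u|\le\tau<1$, the map $F$ and the quantities (7) are continuous in $(\beta,W)$.

For functions of $\xi$, let $|v|^2=\sum_\xi\rho_\xi v(\xi)^2$. Define
$$
M_r(W)(\xi)=\int\tanh^r h\;W_\xi(dh),\qquad (T_rv)(\xi)=\sum_{\xi'}\rho_{\xi'}\,\theta(\xi\cdot\xi')^r\,v(\xi').
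$$
The operators $T_r$ are self-adjoint. Equation (5) says that
$$
M_r(Q)=T_rM_r(W), \tag{9}
$$
and comparison of matrix entries gives
$$
\|T_r\|\le\tau^{r-2}\|T_2\|\qquad(r\ge2). \tag{10}
$$

### 4.1. A contraction inequality

For a signed measure $\nu$ of total mass zero, define
$$
\|\nu\|^2=\sum_{r\ge1}\frac1r\Big(\int\tanh^rh\;\nu(dh)\Big)^2 .
$$
The addition formula for $\cosh$ gives
$$
\sum_{r\ge1}\frac{(\tanh h\tanh h')^r}{r}=\log\cosh h+\log\cosh h'-\log\cosh(h-h').
$$
If $\nu$ has compact support in $\mathbb R$, we may integrate term by term. The first two terms on the right drop out because $\nu$ has mass zero, so
$$
\|\nu\|^2=-\iint\log\cosh(h-h')\,\nu(dh)\,\nu(dh'). \tag{11}
$$
Thus the norm is translation invariant. Convolution with a probability law is an average of translations, so it cannot increase the norm.

Let $W,W'$ be two families of laws, with corresponding $Q,Q'$. Replacing the summands in (6) one at a time gives $\|Q_\xi^{*n}-Q_\xi'^{*n}\|\le n\|Q_\xi-Q'_\xi\|$. Averaging over $n=K$,
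$$
\|F(W)_\xi-F(W')_\xi\|\le\kappa\,\|Q_\xi-Q'_\xi\|.
$$
Now square, average over $\xi$ and use (9). With $\Delta_r=M_r(W)-M_r(W')$, we obtain
$$
\boxed{\ \sum_\xi\rho_\xi\,\|F(W)_\xi-F(W')_\xi\|^2\ \le\ \sum_{r\ge1}\frac{|\kappa T_r\Delta_r|^2}{r}\ } \tag{12}
$$
The right side is finite by (10). If $W$ and $W'$ are both solutions, the left side equals $\sum_r|\Delta_r|^2/r$, and therefore
$$
\sum_{r\ge1}\frac{1-\kappa^2\|T_r\|^2}{r}\,|\Delta_r|^2\le0. \tag{13}
$$
This yields the following uniqueness principle.

**(U)** *Two solutions coincide if $\kappa\|T_r\|\le1$ for every $r$ with $\Delta_r\ne0$, with strict inequality when $r\ge3$.*

Indeed, (13) then forces $\Delta_r=0$ for all $r\ge3$. In the variable $x=\tanh h\in[-1,1]$, the measure $x^3(W_\xi-W'_\xi)$ has all moments zero, so it vanishes. Hence $W_\xi-W'_\xi$ is carried by the point $0$. Its mass is zero, so it vanishes too.

### 4.2. Bifurcation conditions

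Let $a=\tanh S$ and $y=\tanh u$. For $r=1,2$,
$$
\tanh^r(S+u)-\tanh^rS-\tanh^ru=\Big(\frac{a+y}{1+ay}\Big)^r-a^r-y^r=a\,y\,g_r(a,y),
$$
where $g_r$ is a polynomial divided by $(1+ay)^r$. It is smooth for $|a|\le1$ and $|y|\le\tau$. If $S$ and $u$ are independent, the mean of this expression therefore has modulus at most $C\,\mathbb E|a|\,(|\mathbb Ey|+\mathbb Ey^2)$. The constant $C$ is uniform for bounded $\beta$.

Apply this along the partial sums $S_n=u_1+\dots+u_n$ in (6). As $W\to\mathrm P$, dominated convergence and $\kappa<\infty$ give $\sum_{n\ge1}\mathbb P(K\ge n)\,\mathbb E|\tanh S_{n-1}|\to0$. With (9), it follows that
$$
M_r(F(W))=\kappa T_rM_r(W)+o\big(|M_1(W)|+|M_2(W)|\big),\qquad r=1,2. \tag{14}
$$

Suppose solutions other than P, at inverse temperatures $\beta_n\to\beta$, converge to P. Divide (14) by $|M_1|+|M_2|>0$ and pass to a subsequence. In the limit we get a pair $(v_1,v_2)\ne(0,0)$ with
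$$
v_1=\kappa T_1v_1,\qquad v_2=\kappa T_2v_2. \tag{15}
$$
These are the bifurcation conditions of [4]. Together with (U) and (10), this proves:

**Theorem 1.** *Let $\langle k^2\rangle<\infty$, and let $\phi$ and $\rho$ be arbitrary. If $\kappa\|T_1\|\le1$ and $\kappa\|T_2\|\le1$, then P is the only solution of the zero-field equations (5, 6). Solutions can bifurcate from P only where $\kappa T_1$ or $\kappa T_2$ has the eigenvalue $1$.*

### 4.3. Random patterns

Let $\rho_\xi=2^{-p}$. Let $\epsilon_1,\dots,\epsilon_p$ be independent uniform signs, with sum $X$. As noted in [3], the substitution $\xi'^\mu=\xi^\mu\epsilon_\mu$ shows that the products $\prod_{\mu\in A}\xi^\mu$ form an eigenbasis of $T_r$. The eigenvalues are $\mathbb E[\theta(X)^r\prod_{\mu\in A}\epsilon_\mu]$.

The eigenvalue of $\kappa T_1$ with $|A|=1$ and that of $\kappa T_2$ with $A=\emptyset$ are
$$
\Lambda_{\rm R}=\frac{\langle k^2\rangle-\langle k\rangle}{\langle k\rangle}\,\frac{2^{-p}}p\sum_{n=0}^p\binom pn(p-2n)\tanh\frac{\beta\phi(p-2n)}{\langle k\rangle}, \tag{16}
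$$
$$
\Lambda_{\rm SG}=\frac{\langle k^2\rangle-\langle k\rangle}{\langle k\rangle}\,2^{-p}\sum_{n=0}^p\binom pn\tanh^2\frac{\beta\phi(p-2n)}{\langle k\rangle}. \tag{17}
$$
Since $\theta^2\ge0$, we have $\kappa\|T_2\|=\Lambda_{\rm SG}$.

From now on let $\phi$ be odd and non-decreasing. For odd $r$ the eigenvalue with $A=\emptyset$ is zero. For other $A$ we may assume $1\in A$. With $Y=X-\epsilon_1$, the eigenvalue is then
$$
\tfrac12\,\mathbb E\Big[\big(\theta(Y+1)^r-\theta(Y-1)^r\big)\prod_{\mu\in A\setminus\{1\}}\epsilon_\mu\Big].
$$
The difference is non-negative, so the modulus is largest for $A=\{1\}$. Hence $\|T_r\|=p^{-1}\mathbb E[X\theta(X)^r]$. Since $X\theta(X)\ge0$,
$$
\kappa\|T_1\|=\Lambda_{\rm R},\qquad \kappa\|T_r\|\le\tau^{r-1}\Lambda_{\rm R}\quad(r\text{ odd}). \tag{18}
$$

There are three consequences.

- By Theorem 1, P is the only solution when $\Lambda_{\rm R},\Lambda_{\rm SG}\le1$.
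- If $\beta_n$ tends to a point of this region, every limit point of solutions at $\beta_n$ is a solution there, and so equals P. By compactness, $m^\mu\to0$ and $q\to0$.
- The reflection $h\mapsto-h$ maps a solution to a solution with the same even moments. If $\Lambda_{\rm R}\le1$, the two coincide by (U) and (18), so all $m^\mu=0$.

### 4.4. Ordered solutions

We look for solutions in the condensed form used in [4], where $W_\xi$ is the law of $\xi^1h$ for a single law $W$ of $h$. The substitution of section 4.3 shows that $F$ preserves this form and becomes
$$
F(W)=\text{law of }u_1+\dots+u_K,\qquad \tanh u=t\tanh h,\qquad t=\theta(1+Y), \tag{19}
$$
with $t$ independent of $h$. Here $\kappa\,\mathbb Et=\Lambda_{\rm R}$ and $\kappa\,\mathbb Et^2=\Lambda_{\rm SG}$. The law of $Y$ is symmetric and unimodal on its lattice, so $\mathbb P(t=s)\ge\mathbb P(t=-s)$ for $s>0$.

Let $\mathcal C_2$ be the set of symmetric laws. Let $\mathcal C_1$ be the set of laws under which $h$ stochastically dominates $-h$. Equivalently, $\mathbb Eg(h)\ge0$ for every bounded odd non-decreasing $g$. Both sets are compact and convex, and $M_r\ge0$ on $\mathcal C_r$.

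Both sets are preserved by $F$. This is clear for $\mathcal C_2$. For $\mathcal C_1$, pairing $t=s$ with $t=-s$ shows that $\mathbb E_t\,g(u)$ is an odd non-decreasing function of $h$. So $u$ dominates $-u$, and domination passes to independent sums.

We claim that, as $W\to\delta_0$ within $\mathcal C_r$ with $M_r(W)>0$,
$$
\liminf\frac{M_r(F(W))}{M_r(W)}\ge\kappa\,\mathbb Et^r,\qquad r=1,2. \tag{20}
$$
For $r=2$ this is (14) with $M_1=0$. For $r=1$, couple each $u_a$ with a variable $u'_a\le u_a$ distributed as $-u_a$. For any real $S$ and $u\ge u'$,
$$
\tanh(S+u)-\tanh(S+u')=\frac{\sinh(u-u')}{\cosh(S+u)\cosh(S+u')}\ge e^{-2|S|}(\tanh u-\tanh u').
$$
Replace the $u'_a$ by the $u_a$ one at a time and take means. With $c=\mathbb Ee^{-2|u|}$, this gives
$$
\mathbb E\tanh(u_1+\dots+u_n)\ge n\,c^{\,n-1}\,(\mathbb Et)\,M_1(W). \tag{21}
$$
As $W\to\delta_0$ we have $c\to1$ and $\mathbb E[Kc^{K-1}]\to\kappa$. This proves (20).

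Now suppose $\kappa\,\mathbb Et^r>1$. Put $\nu_1=\delta_1$ and $\nu_2=\frac12(\delta_1+\delta_{-1})$. By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex set in a locally convex space has a fixed point. So for $0<\eta<1$ there is $W_\eta\in\mathcal C_r$ with
$$
W_\eta=(1-\eta)F(W_\eta)+\eta\,\nu_r .
$$
Then $M_r(W_\eta)>0$, and the ratio in (20) is at most $1/(1-\eta)$. Hence no limit point $W$ of $W_\eta$, as $\eta\to0$, equals $\delta_0$. Such a limit point is a solution in $\mathcal C_r$ other than P.

For $r=2$ this solution is symmetric, so it is of type SG. For $r=1$, suppose also that $\Lambda_{\rm SG}\le1$. If $M_1(W)$ were zero, (U) and (10) would give $W=\mathrm P$. So $M_1(W)>0$, and (21) gives $m^1>0$. The other overlaps vanish because $W_\xi$ depends only on $\xi^1$.

Combining this with section 4.3 gives the main result.

**Theorem 2.** *Let $\langle k^2\rangle<\infty$, let the patterns be random, and let $\phi$ be odd and non-decreasing. The zero-field equations (5, 6) have the following properties.*

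1. *P is the only solution if and only if $\Lambda_{\rm R}\le1$ and $\Lambda_{\rm SG}\le1$.*
2. *If $\Lambda_{\rm SG}\le1<\Lambda_{\rm R}$, there is a retrieval solution with $m^1>0$ and $m^\mu=0$ for $\mu>1$.*
3. *If $\Lambda_{\rm SG}>1$, there is a spin glass solution. If $\Lambda_{\rm R}\le1$, there is no retrieval solution.*
4. *As $\beta$ approaches a point where $\max(\Lambda_{\rm R},\Lambda_{\rm SG})=1$, the order parameters of all solutions tend to zero.*

*Thus the transitions P→R and P→SG are continuous and lie at $\Lambda_{\rm R}=1$ and $\Lambda_{\rm SG}=1$, whichever is reached first on cooling.*

For Poissonian degrees $\kappa=\langle k\rangle$, which gives the lines of [3]. For one Hebbian pattern and $\kappa>1$, the condition $\kappa\tanh(\beta/\langle k\rangle)=1$ gives $\beta_c=-\frac12\langle k\rangle\log(1-2\langle k\rangle/\langle k^2\rangle)$, as in [4].

### 4.5. Divergent second moment

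This subsection is not needed for the theorems. Keep the assumptions of Theorem 2 on $\rho$ and $\phi$, with $\phi(p)>0$, but let $\kappa=\infty$. This covers $p(k)\sim k^{-\gamma}$ with $2<\gamma\le3$. The proof of (20) for $r=1$ did not use $\kappa<\infty$. So a solution other than P exists at every $\beta>0$.

A retrieval solution exists at all sufficiently high temperatures. To see this, put $x=\tanh h$, so that $1-e^{-2h}=2x/(1+x)$. Then
$$
(1-e^{-2u})-t\,(1-e^{-2h})=\frac{2x^2}{1+x}\cdot\frac{t(1-t)}{1+tx},\qquad \frac{t(1-t)}{1+tx}\ge t-\frac{2t^2}{1-\tau}.
$$
For small $\beta$ the mean over $t$ is non-negative, since $\mathbb Et$ is of exact order $\beta$ and $\mathbb Et^2=O(\beta^2)$. For $p\le2$ it is non-negative at every $\beta$, since then $t\ge0$.

In either case, $\mathbb Ee^{-2h}\le1-\varepsilon$ implies $\mathbb Ee^{-2u}\le1-\varepsilon\,\mathbb Et$. Because $\kappa=\infty$, we have $\mathbb E(1-\varepsilon\,\mathbb Et)^K\le1-\varepsilon$ for small $\varepsilon>0$. So $F$ preserves the compact convex set $\{W:\mathbb Ee^{-2h}\le1-\varepsilon\}$ and has a fixed point there. This solution has $m^1>0$, because $\tanh S\ge\frac12(1-e^{-2S})$.

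A side remark in [4] reads the divergence of (16) as retrieval at every temperature. For $p\ge3$ we establish retrieval only at high temperature. We do not determine the type of the ordered solution at low temperature.

## 5. Comparison with earlier derivations

The calculation in [4] passes through replicas, Fourier representations of the degree constraints, a functional saddle point and the limit $n\to0$. It then assumes that the transition is continuous and that the $\ell$th field moment is $O(\epsilon^\ell)$. Section 3 replaces the replica steps by the standard argument of Mézard and Parisi [8], with increments summed as in [9]. We claim no novelty for that method.

The simplification is in section 4.1. Linearizing the cavity equations is quick, but it says nothing about solutions far from P. Inequality (12) takes a few lines and controls all solutions, with the constants of the linearization. It also covers the critical point, so continuity of the transition follows from compactness.

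The closest rigorous work is that of Chayes *et al* [6] and Carlson *et al* [7] on the Bethe lattice. They construct the ordered phases by bifurcation theory, and also obtain finer information, such as stability. Here no branch of solutions is constructed and no linearized operator is inverted. Degrees may be unbounded, and only their second moment enters. The proofs for ferromagnets [11, 12] use correlation inequalities that fail for bonds of both signs. Yu and Polyanskiy [13] prove contraction in a different metric, for laws with the symmetry of a log-likelihood ratio. Solutions of (5, 6) need not have that symmetry.

Several ingredients are borrowed. Metrics that do not grow under convolution underlie the contraction method [14]. The negative definiteness of $\log\cosh$ is classical. Expansions of the logarithm into moments are used in interpolation bounds [15]. A distance built from the moments of $\tanh$ appears in coding theory [16], as do exponential moment bounds like that of section 4.5. We know of no earlier use of the norm (11) to obtain (12).

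## 6. Conclusions

For degrees with a finite second moment, random patterns and odd non-decreasing kernels, the two lines found in [4] are the exact boundary of the region where the RS equations have only the paramagnetic solution. The transition across this boundary is continuous, which was previously an assumption. Uniqueness and continuity both rest on the translation invariance expressed by (11). We have not addressed the validity of replica symmetry, or the boundary between the retrieval and spin glass phases, which [4] locates numerically.
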